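# How Many Negatives Does a Slate Ranker Need under Ambiguous Supervision?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ambiguous supervision, each input comes with $m$ candidate labels and no indication of which one is correct. Bordes, Usunier and Weston (2010) showed that learning to rank the candidates above random negatives reveals the correct label, however few negatives are drawn. Their model scores each label separately. We ask what happens when the model sees the candidates and the negatives together. The number of negatives then has a threshold. When the correct label is always a candidate, the threshold is exactly $m$ for the pairwise loss. For the top-one loss it is exactly $\lfloor m^2/4\rfloor+1$ in the worst case, and we find its order at every level of ambiguity. When the correct label can be missing, both losses require a fraction $1-\Theta(1/m)$ of all labels, whereas the square loss still requires only $m$ negatives. The top-one threshold also yields an algorithm. For bounded $m$, it learns a large-margin linear model from arbitrarily chosen candidate sets in quasi-polynomial time, with a mistake bound independent of the number of labels.

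## 1. Introduction

Pairing sentences with database records is cheap if one accepts some ambiguity. A sports commentary, for example, can be attached to every event logged in the preceding seconds. The result is a small candidate set which usually contains the meaning of the sentence.

Bordes et al. (2010) learn from such data through a proxy task. They draw random records, called negatives, and train a model to rank the candidates above them. If the correct record is the most frequent candidate of its sentence, a small excess risk on the proxy task implies a small excess risk on the real one. This *transfer* holds even with one negative per example.

In that analysis, the score of a record does not depend on its competitors. Many later rankers read a whole list, or *slate*, before scoring any of its members (Ai et al., 2019; Pang et al., 2020). Such a model is at least as good at the proxy task. However, it may recognize the candidates because they occur together, without learning which of them is correct.

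We determine how many negatives restore transfer for these models. Table 1 gives the answer.

*Table 1.* Number of negatives needed for transfer, with $m$ candidates and $N$ labels. The $\Theta$ entries are for fixed coherence and a fixed small rate of missing targets.

| Model and loss | Target always a candidate | Target sometimes missing |
|---|---|---|
| Separate scores, pairwise (Bordes et al.) | $1$ | $1$ |
| Slate, square | $m$ | $m$ |
| Slate, pairwise | $m$ | $N(1-\Theta(1/m))-m$ |
| Slate, top-one | $\Theta(m\log m)$; at worst exactly $\lfloor m^2/4\rfloor+1$ | $N(1-\Theta(1/m))-m$ |

Slates also have a computational benefit. Requiring that *some* candidate beat the negatives is a nonconvex constraint on a linear model. On a slate of bounded size it can be linearized, and the top-one threshold says how large that slate must be. This gives what is, to our knowledge, the first quasi-polynomial algorithm for bounded candidate sets and many labels that assumes only a margin for the best candidate.

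Section 2 illustrates the difficulty and Section 3 sets up the problem. The thresholds are proved in Section 4, and the algorithm is given in Section 5.

## 2. Mixing Candidates with Negatives

Consider one sentence and two possible worlds. In the first, the sentence means $a$, and its candidate set is $\{a,b\}$ or $\{a,c\}$ with equal probability. In the second, it means $b$, and its candidate set is $\{a,b\}$ or $\{b,c'\}$.

A model with separate scores must order $a$ and $b$ once and for all, so its optimum reveals the world. A slate ranker trained with one negative only sees triples. It can put $a$ first on $\{a,b,c\}$ and $b$ first on $\{a,b,c'\}$, and so be optimal in both worlds. It has to commit only on the slate $\{a,b,c,c'\}$, which takes two negatives to produce. Our question is how long this commitment can be postponed in general.

## 3. Slate Ranking and Ambiguous Supervision

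Inputs lie in a countable set $\mathcal X$ and labels in a set $\mathcal Y$ of size $N$. Each input $x$ has one target $z(x)\in\mathcal Y$. Until Section 5, candidate sets have a fixed size $m\ge2$.

### 3.1. Supervision

A *law* is a probability distribution $p$ on the $m$-subsets of $\mathcal Y$. Write $\eta_i=p(i\in Y)$. Given $\alpha\in(0,1)$ and $\iota\in[0,1]$, the law is *admissible with target $a$* if
$$\eta_a\ge1-\iota\qquad\text{and}\qquad \eta_a\ge\eta_j+\alpha\quad\text{for all }j\ne a .$$
The second condition is the coherence of Bordes et al. (2010), specialized to one target. The supervision is *complete* when $\iota=0$. A distribution of $(X,Y)$ is admissible if, for each $x$, the law of $Y$ given $X=x$ is admissible with target $z(x)$.

Throughout, $h=\lceil 1/(1-\alpha)\rceil$. A *sunflower at $a$* is the uniform law on $h$ sets whose pairwise intersections equal $\{a\}$. It is admissible and complete.

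### 3.2. Proxy Tasks

We draw $s\ge1$ negatives uniformly without replacement from $\mathcal Y\setminus Y$. Together with $Y$ they form an unordered slate $T$ of size $t=m+s\le N$. Each candidate set lies in $B=\binom{N-m}{s}$ slates.

Bordes et al. allow a negative to coincide with a candidate. We exclude this because a repeated label would give itself away. For separate scores and the pairwise loss, both conventions have the same optimal order, since $p(i\in Y,j\notin Y)-p(j\in Y,i\notin Y)=\eta_i-\eta_j$.

A *slate scoring function* (SSF) assigns a score $\pi_i(x,T)\in[0,1]$ to each $i\in T$. It orders $T$ by decreasing score, with ties broken by index. We study three losses.

**Pairwise loss.** This is the number of pairs in which a negative precedes a candidate. Up to normalization, it is the loss of Bordes et al.

**Top-one loss.** This equals $1$ if the first label is a negative, and $0$ otherwise. Bordes et al. use the same test in their RoboCup prediction rule.

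**Square loss.** This is $\sum_{i\in T}(\pi_i(x,T)-\mathbf 1\{i\in Y\})^2$.

We call the first two losses *ordinal*. For any of the three, $\mathcal R(\pi)$ is the expected loss and $\mathcal R_{\rm bayes}$ is its minimum over all SSFs.

Fix $x$ and drop it from the notation. For a law $p$, define
$$w(S)=p(Y\subseteq S),\qquad d_T(i)=p(i\in Y\subseteq T).$$
A pair $Y\subseteq T$ has probability $p(Y)/B$. Minimizing slate by slate gives the excess risks
$$
\begin{aligned}
r^{\rm pair}_p(\pi)&=\frac1B\sum_T\ \sum_{j\text{ precedes }i}[d_T(i)-d_T(j)]_+,\\
r^{\rm top}_p(\pi)&=\frac1B\sum_T\Big(\max_{i\in T}d_T(i)-d_T(\text{first label of }T)\Big),\\
r^{\rm sq}_p(\pi)&=\frac1B\sum_{T:\,w(T)>0}w(T)\sum_{i\in T}\Big(\pi_i(T)-\frac{d_T(i)}{w(T)}\Big)^2 .
\end{aligned}\tag{1}
$$
In particular, $r_p^{\rm top}\le r_p^{\rm pair}$. Primes will mark the same quantities for a second law $p'$.

### 3.3. Target Task

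A *decoder* $D$ maps the table $\pi(x,\cdot)$ to a label. It may consult every slate and use unlimited computation.

**Definition 1 (Transfer)** A loss *transfers with constant $\beta>0$* if some decoder satisfies, for every admissible distribution and every SSF,
$$\mathcal R(\pi)-\mathcal R_{\rm bayes}\ \ge\ \beta\,\mathbb P\big(D(\pi(X,\cdot))\ne z(X)\big).$$

With one target, the Full Ranking loss of Bordes et al. vanishes exactly when the target is ranked strictly first. Up to the value of the constant, Definition 1 is therefore the conclusion of their Theorem 3. It also implies transfer to their Candidate Set Ranking task.

**Lemma 1** *Let $\beta^*$ be the minimum of $\max\{r_p(\pi),r_{p'}(\pi)\}$ over all $\pi$ and all admissible laws $p,p'$ with different targets. Transfer holds with constant $\beta>0$ if and only if $\beta\le\beta^*$. In particular, it fails exactly when two such laws share an optimal $\pi$.*

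**Proof** The admissible laws with a given target form a compact set. For an ordinal loss, $\pi$ matters only through finitely many orders. For the square loss, it ranges over a compact set and $r_p(\pi)$ is jointly continuous. All the minima used here are therefore attained.

Let $D(\pi)$ be the target of an admissible $p'$ that minimizes $r_{p'}(\pi)$. If the true law $p$ has another target, then $r_p(\pi)=\max\{r_p(\pi),r_{p'}(\pi)\}\ge\beta^*$. Averaging over $X$ gives transfer.

Conversely, take a minimizing triple $(\pi,p,p')$ and a constant input. Any decoder is wrong for $p$ or for $p'$, so $\beta\le\beta^*$. □

In all our counterexamples for the ordinal losses, the two supports share a set that contains both targets. These examples also rule out transfer to Candidate Set Ranking, even if the decoder sees the test candidate set.

## 4. Thresholds for Transfer

The supervision is complete in Sections 4.1 and 4.2.

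### 4.1. Pairwise Loss

**Theorem 2** *The pairwise loss transfers for every $N$ if $s\ge m$. It fails to transfer for all large $N$ if $s<m$. For fixed $m$, $\alpha$ and $s\ge m$, the best constant is $\beta^*=\Theta(N^{-m})$.*

**Proof** Suppose $s\ge m$, and let $p,p'$ have targets $a\ne b$. Put
$$A_T=p(b\notin Y,\ Y\subseteq T),\qquad A'_T=p'(a\notin Y,\ Y\subseteq T).$$
If both are positive, then $T$ contains $a$ and $b$, with $d_T(a)-d_T(b)=A_T$ and $d'_T(b)-d'_T(a)=A'_T$. One of $a,b$ precedes the other, so (1) gives
$$B\,\big(r_p(\pi)+r_{p'}(\pi)\big)\ \ge\ \sum_T\min(A_T,A'_T)\ \ge\ \sum_TA_TA'_T .$$
Independent draws $Y\sim p$ and $Y'\sim p'$ satisfy $b\notin Y$ and $a\notin Y'$ with probability at least $\alpha^2$. Their union lies in at least $\binom{N-2m}{s-m}$ slates. Hence
$$\beta^*\ \ge\ \frac{\alpha^2}{2B}\binom{N-2m}{s-m}=\Omega(N^{-m}).$$

For the converse, let $p$ and $p'$ be sunflowers at $a$ and $b$ that share one set $Y_0\ni a,b$. Their other sets, which we call private, consist of the center and fresh labels. A private set of $p$ is then disjoint from a private set of $p'$. Call a slate *mixed* if it contains a private set of each law.

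Every other slate has an order that is optimal for both laws. Suppose by symmetry that $T$ contains no private set of $p'$. Sort it by $d_T$, breaking ties in favor of $Y_0$. If $Y_0\subseteq T$, this puts $Y_0$ first, which is optimal for $p'$. Otherwise $d'_T=0$.

Mixed slates have at least $2m$ labels. There are none when $s<m$, and Lemma 1 applies. When $s\ge m$, a mixed slate requires $m$ negatives to fall among the boundedly many labels used by the two laws. This has probability $O(N^{-m})$, so $\beta^*=O(N^{-m})$. □

### 4.2. Top-One Loss

Put $t_0=\lfloor(m+2)^2/4\rfloor=m+\lfloor m^2/4\rfloor+1$. We use a classical bound on critical hypergraphs (Erdős & Gallai, 1961; see Tuza, 1985), and recall its proof.

**Lemma 3** *Let $Y_1,\dots,Y_r$ be nonempty sets of size at most $m$ that form an inclusion-minimal family with empty intersection. Then $r\le m+1$, and their union has at most $r(m+2-r)\le t_0$ elements.*

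**Proof** For each $k$, minimality gives an element $z_k$ that lies in every set except $Y_k$. These elements are distinct. Each set contains $r-1$ of them, and so at most $m-r+1$ other elements. The union has size at most $r+r(m-r+1)$. □

The dependence on coherence is governed by
$$\lambda=\ln\frac1{1-\alpha},\qquad \rho=\frac{\ln(1+\alpha m)}{\lambda}.$$
For fixed $\alpha$, $\rho$ has order $\log m$. For $\alpha\le1/m$, it has order $m$. Since $\lambda\ge\alpha$, we always have $\rho\le m$.

**Theorem 4 (Top-one threshold)** *There is an integer $s_{\rm top}(m,\alpha)$ such that the top-one loss transfers for every $N$ if $s\ge s_{\rm top}$, and fails to transfer for all large $N$ otherwise. It satisfies the following.*

*(i) We have $s_{\rm top}\le\lfloor m^2/4\rfloor+1$, with equality when $\alpha\le2/m$. In that case, $\beta^*=\Theta(N^{-s_{\rm top}})$ for fixed $m$, $\alpha$ and $s\ge s_{\rm top}$.*

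*(ii) For all $m$ and $\alpha$,*
$$m\max\{1,\rho/128\}\ \le\ s_{\rm top}\ \le\ m(3\rho+2).$$

**Proof** Under complete supervision, the optimal risk is zero. Thus $\pi$ is optimal for $p$ exactly when the first label of each slate belongs to every support set contained in that slate.

Let $p,p'$ have targets $a\ne b$. The sets in the support of $p$ intersect in $\{a\}$, and those of $p'$ intersect in $\{b\}$. So the two supports together contain a subfamily with empty intersection. Define the *width* of the pair as the least size of the union of such a subfamily.

The laws share an optimum exactly when their width exceeds $t$. By Lemma 3, every width is at most $t_0$. Lemma 1 now shows that the threshold exists, and that $m+s_{\rm top}$ is the largest width over all label sets. The example of Theorem 2 gives $s_{\rm top}\ge m$.

*Equality in (i).* For $m\le3$ we have $\lfloor m^2/4\rfloor+1=m$, so there is nothing left to prove.

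Let $3\le r\le m+1$ and $\alpha\le1/(r-1)$. Take labels $z_1,\dots,z_r$. Let $Y_k$ consist of all of them except $z_k$, together with $m-r+1$ fresh labels. Let $p$ be uniform on $\{Y_k:k\ne1\}$, and let $p'$ be uniform on $\{Y_k:k\ne2\}$.

Under $p$, the label $z_1$ has frequency $1$, the other $z_k$ have frequency $1-1/(r-1)$, and fresh labels have frequency at most $1/2$. So $p$ is admissible with target $z_1$. Likewise, $p'$ is admissible with target $z_2$. Only the entire family has empty intersection, so
$$\text{width}=r(m+2-r).\tag{2}$$
For $m\ge4$ and $\alpha\le2/m$, the choice $r=\lfloor m/2\rfloor+1$ is allowed and gives width $t_0$.

*The constant in (i).* In this example, the laws have a common optimal choice on each slate that does not contain all $t_0$ labels. The remaining slates have probability $O(N^{-(t_0-m)})$, which bounds $\beta^*$ from above. For $m\le3$, the same bound follows from Theorem 2.

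For the lower bound, fix $\pi$ and put $Q=\binom{N-t_0}{t-t_0}$. Call an $m$-set $Y$ *reliable* if fewer than $Q/(m+1)$ slates containing $Y$ have their first label outside $Y$.

Some label $\ell$ belongs to all reliable sets. Otherwise, Lemma 3 gives at most $m+1$ reliable sets with empty intersection whose union lies in at least $Q$ slates. The first label of each of these slates misses one of the sets, which contradicts reliability.

A law whose target is not $\ell$ gives mass at least $\alpha$ to sets that miss $\ell$. These sets are unreliable. Hence
$$\beta^*\ge\frac{\alpha Q}{(m+1)B}=\Omega(N^{-(t_0-m)}).$$

*Upper bound in (ii).* Start with a set in the support of $p'$ that misses $a$. We add sets from the support of $p$ and track the intersection $I$ of all chosen sets. Since $a\notin I$, we have $\mathbb E_p|I\cap Y|\le(1-\alpha)|I|$. So each step can multiply $|I|$ by at most $1-\alpha$.

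After $\lceil\rho\rceil$ steps, $|I|\le m/(1+\alpha m)$. Each further step removes at least one label.

- If $\alpha\le1/2$, then $\lambda\le2\alpha$, and $m/(1+\alpha m)\le\ln(1+\alpha m)/\alpha\le2\rho$.
- If $\alpha>1/2$, at most one label remains.

Thus at most $3\rho+2$ steps empty $I$, and each adds at most $m$ labels to the union.

*Lower bound in (ii).* We may assume $\rho\ge128$, and hence $m\ge128$. It suffices to reach width $m\rho/64$, since $m\rho/64-m\ge m\rho/128$.

If $\alpha m<32$, use (2) with $r=\lfloor m/32\rfloor+1$. The width is at least $(m/32)(m/2)\ge m\rho/64$.

Suppose now that $\alpha m\ge32$. Set
$$g=\max\Big\{1,\Big\lfloor\frac1{2\alpha}\Big\rfloor\Big\},\qquad j=\Big\lfloor\frac{\ln(m/(4g))}{\ln(eh)}\Big\rfloor .$$
We have
$$g\le1/\alpha,\qquad (1-1/h)/g\ge\alpha,\qquad \ln(eh)\le7\lambda g .\tag{3}$$
For $\alpha\le1/2$, these follow from $h=2$ and $1/(4\alpha)\le g\le1/(2\alpha)$. For $\alpha>1/2$, they follow from $g=1$, $1/(1-\alpha)\le h\le2/(1-\alpha)$ and $\lambda\ge\ln2$. Since $(\alpha m/4)^2\ge1+\alpha m$, they imply
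$$g(j+1)\ \ge\ \frac{\ln(\alpha m/4)}{7\lambda}\ \ge\ \frac{\rho}{14}.\tag{4}$$
Moreover $j\ge1$. When $h=2$, this holds because $m/(4g)\ge8>2e$. Otherwise $g=1$, and it follows from (4).

Take $g$ disjoint groups, each with $hj$ indices. Create a *core label* $(G,J)$ for each group $G$ and each $j$-subset $J\subseteq G$. There are at most $g(eh)^j\le m/4$ core labels. An index $u$ *holds* $(G,J)$ unless $u\in G\setminus J$.

For each index $u$, form $Y_u$ from $a$ and the core labels held by $u$. Form $Y'_u$ in the same way, with $b$ in place of $a$. For one chosen index, use instead a single set $Y_u=Y'_u$ that contains both $a$ and $b$. Fill every set to size $m$ with its own fresh labels. Each set receives at least $m/2$ of them.

Let $p$ be uniform on the sets $Y_u$, and $p'$ on the sets $Y'_u$. By (3), each core label is absent with probability $(1-1/h)/g\ge\alpha$. Every other non-target label has frequency at most $1/(ghj)\le1-\alpha$. Both laws are therefore admissible.

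A family of fewer than $g(j+1)$ sets uses at most $j$ indices from some group $G$. Choose $J$ to contain these indices. Then every set of the family contains $(G,J)$. Counting fresh labels and using (4), the width is at least $g(j+1)m/2\ge m\rho/28$. □

### 4.3. Incomplete Supervision

For separate scores, transfer is unaffected by missing targets. For slate rankers with an ordinal loss, any positive rate of missing targets makes the threshold linear in $N$.

**Theorem 5** *The following holds for both ordinal losses.*

*(i) If $t\ge N(1-\alpha/(8m))$, transfer holds with constant $\alpha/8$, for every $\iota$.*

*(ii) Let $0<\iota\le(1-\alpha)/3$ and $N\ge3hm$. Transfer fails whenever $t\le N(\iota/h)^{1/(m-1)}$. In particular, it fails whenever*
$$t\le N\Big(1-\frac{\ln(h/\iota)}{m-1}\Big).$$

**Proof** (i) Let $p,p'$ have different targets. For a uniformly random $t$-set $T$,
$$\mathbb E[1-w(T)]\le m(N-t)/N\le\alpha/8,$$
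and the same holds for $p'$. By Markov's inequality, at least half of all slates have both $w(T)$ and $w'(T)$ at least $1-\alpha/2$.

On such a slate, the target of $p$ leads every other label by $\alpha/2$ in $d_T$, and the target of $p'$ does so in $d'_T$. The first label differs from one of the two targets. Since $\binom Nt\ge B$, (1) gives $r^{\rm top}_p+r^{\rm top}_{p'}\ge\alpha/4$. Lemma 1 and $r^{\rm top}\le r^{\rm pair}$ complete the argument.

(ii) Let $p'$ be a sunflower at $b$, with $a\ne b$ in one of its sets. Let $u$ be uniform on all $m$-sets that contain $a$, and put $p=(1-\iota)u+\iota p'$. Under $p$, the label $a$ has frequency at least $1-\iota$. Every other label has frequency at most $\iota+m/N$. The gap is at least $\alpha$, so $p$ is admissible with target $a$.

For every slate,
$$u(Y\subseteq T)\le(t/N)^{m-1}\le\iota/h,$$
and therefore $0\le d_T(i)-\iota\, d'_T(i)<\iota/h$. The values of $d'_T$ are multiples of $1/h$. Hence $d'_T(i)>d'_T(j)$ implies $d_T(i)>d_T(j)$. Sorting each slate by $d_T$ is then optimal for both laws and both losses. □

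The ordinal losses fail because an order discards the sizes of the probabilities. The square loss retains them.

**Theorem 6** *For every $\iota\in[0,1]$, the square loss transfers for every $N$ if $s\ge m$. It fails to transfer for all large $N$ if $s<m$.*

**Proof** If $s<m$, take two sunflowers on disjoint sets of labels. No slate contains a set from each, so they share an optimum.

Let $s\ge m$, and suppose that $\pi$ is optimal for both $p$ and $p'$. We have $d_T(i)=w(T)-w(T\setminus\{i\})$. Whenever $w(T)$ and $w'(T)$ are both positive, (1) therefore gives
$$\frac{w(T\setminus\{i\})}{w(T)}=1-\pi_i(T)=\frac{w'(T\setminus\{i\})}{w'(T)}\qquad(i\in T).\tag{5}$$
As $t\ge2m$, some slate contains a set from each support. Let $c>0$ be the value of $w'/w$ on it. Call a slate *linked* if $w'(T)=c\,w(T)>0$.

Suppose that $T$ is linked, and that another slate $T'$ meets it in a set $S$ of size $t-1$ with $w(S)>0$. By (5) on $T$, we get $w'(S)=c\,w(S)>0$. So (5) also applies to $T'$, and shows that $T'$ is linked.

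The slates that contain a given support set of $p$ are connected by such exchanges of one label. If one of them is linked, all are. Any two support sets lie in a common slate, so every slate with $w(T)>0$ is linked. By symmetry, so is every slate with $w'(T)>0$.

It follows from (5) that $d'_T=c\,d_T$ on all slates. Since $\sum_Td_T(i)=B\eta_i$, we obtain $\eta'=c\,\eta$. The two laws have the same target, and Lemma 1 applies. □

**The Two Benchmarks** The datasets of Bordes et al. do not fit our model exactly, but they indicate the scale of these thresholds. Weather has 36 records per scenario, and it was trained with as many negatives as candidates. That ratio is the threshold of Theorem 2. With $m=36$, the top-one loss needs 325 negatives in the worst case. In RoboCup, more than 15% of the scenarios lack their correct record. This is the regime of Theorems 5 and 6, where the choice of loss matters most.

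**Related Work** Consistency with any number of negatives is also known for ranking-based noise contrastive estimation with separate scores (Ma & Collins, 2018). We know of no earlier threshold for slate scorers under ambiguous supervision. Lemma 1 is a standard kind of calibration argument (Ramaswamy & Agarwal, 2016; Frongillo & Waggoner, 2021). Theorem 4(ii) uses greedy covering (Lovász, 1975) and a Turán-type covering design. Helly arguments appear in learning with set-valued feedback (Raman et al., 2024) and with several correct answers (Hanneke et al., 2026). Those arguments count the sets in a conflict, whereas the size of a slate depends on their union.

Among algorithms for candidate sets, Cour et al. (2011) give a convex loss whose guarantees need dominance conditions on the candidates. Liu and Dietterich (2014) bound the sample complexity of empirical risk minimization, without an efficient implementation. The perceptron bound of Bhattacharjee and Manwani (2019) for separable data requires the *average* candidate score to beat the other labels. A margin for the target does not imply this.

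Our feature map builds on the rational approximation of Newman (1964), as used by Beigel et al. (1995) and by Klivans and Servedio (2008). Beygelzimer et al. (2019) apply such ideas to all $N$ labels at once under bandit feedback. They obtain $\min\{2^{\tilde O(N\log^2(1/\gamma))},2^{\tilde O(\sqrt{1/\gamma}\log N)}\}$ mistakes at margin $\gamma$. For candidate sets, working on slates lets us keep the polylogarithmic exponent in $1/\gamma$ while removing $N$ from it.

## 5. Learning a Linear Model with Slates

Candidate sets may now be any nonempty sets of size at most $m$, where $2\le m<N$. Let $\phi(x,i)\in\mathbb R^d$ be a joint feature map with $\|\phi(x,i)\|\le1/2$. In each round, the learner receives $x$, predicts a label, and then sees $Y$. A *mistake* is a prediction outside $Y$.

We assume only that there are $\gamma\in(0,1]$ and $\theta$ with $\|\theta\|\le1$ such that, in every round,
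$$\max_{i\in Y}\langle\theta,\phi(x,i)\rangle\ \ge\ \max_{j\notin Y}\langle\theta,\phi(x,j)\rangle+\gamma.\tag{6}$$
This holds under complete supervision whenever the target wins with margin $\gamma$, however the other candidates are chosen. In this section, slates have size $t=\min\{N,t_0\}$.

### 5.1. Prediction Strategy

The constant in Theorem 4 is small because random negatives rarely produce an informative slate. The following decoder constructs those slates directly.

**Lemma 7** *Let $c$ be any rule that chooses a label $c(T)\in T$ from each slate. With at most $N^m$ calls to $c$ and $N^{m+1}\mathrm{poly}(m)$ further operations, one can compute a label $\hat y$ with the following certificates. For every nonempty $Y$ of size at most $m$ that misses $\hat y$, the procedure returns a slate $T_Y\supseteq Y$ with $c(T_Y)\notin Y$.*

**Proof** List all nonempty sets of size at most $m$. There are at most $N^m$ of them. If some label lies in every surviving set, output it.

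Otherwise, take a surviving set and, for each of its labels, a surviving set that misses that label. These at most $m+1$ sets have empty intersection. Reduce them to a minimal such family. By Lemma 3, its union extends to a slate $T$. Some member $Y$ misses $c(T)$. Record $T_Y=T$, delete $Y$, and repeat.

Each call deletes one set. At termination, every set that misses the output has been deleted and has a certificate. For the running time, keep for each label a pointer to the first surviving set that misses it. Each of the $N$ pointers crosses the list once. □

### 5.2. Slate Features

The next lemma turns (6) into a linear constraint on any slate that contains $Y$. Put
$$L=\lceil\log_2(2/\gamma)\rceil,\qquad \kappa=\lceil\log_9(4t)\rceil,\qquad \nu=2\kappa(L+1),\qquad E=\nu\,t(t-1).$$

**Lemma 8** *There are vectors $\Psi(x,T,i)$, not depending on $\theta$, with norm at most $4^E$ and with inner products computable in time $\mathrm{poly}(E,d)$. There is also a vector $\Theta$ with $\|\Theta\|^2\le2^E$. Whenever $(x,Y)$ satisfies (6), $Y\subseteq T$ and $j\in T\setminus Y$,*
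$$\Big\langle\Theta,\ \frac1{|Y|}\sum_{i\in Y}\Psi(x,T,i)-\Psi(x,T,j)\Big\rangle\ \ge\ \frac{2^{-EL/2}}{2m}.$$

**Proof** Consider the nonnegative polynomial of degree $\nu$
$$q(v)=\prod_{k=0}^{L}(v+2^{-k})^{2\kappa}.$$
For $v\in[\gamma/2,2]$, every ratio $|2^{-k}-v|/(2^{-k}+v)$ is at most $1$. For some $k$ we have $2^{-k}\le v\le2^{1-k}$, and that ratio is at most $1/3$. Hence $q(-v)\le q(v)/(4t)$ on this interval. For every real $v$,
$$q(v)+q(-v)\ge q(0)=2^{-\nu L/2}.$$
The function $\sigma(v)=q(v)/(q(v)+q(-v))$ therefore takes values in $[0,1]$. It is at least $1-1/(4t)$ on $[\gamma/2,2]$, and at most $1/(4t)$ on $[-2,-\gamma/2]$.

Write $\phi_i=\phi(x,i)$. For distinct $a,b\in T$, let $v_{ab}=\langle\theta,\phi_a-\phi_b\rangle+\gamma/2$, and define
$$Q^{\pm}_{ab}=\bigotimes_{k=0}^{L}\big(\pm(\phi_a-\phi_b),\ 2^{-k}\pm\gamma/2\big)^{\otimes2\kappa}.$$
Each vector in this product has norm at most $2$, so $\|Q^\pm_{ab}\|\le2^\nu$. With $\bar\theta=(\theta,1)$, we have $\langle\bar\theta^{\otimes\nu},Q^\pm_{ab}\rangle=q(\pm v_{ab})$.

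Take the ordered pairs of distinct labels of $T$ in lexicographic order, and set
$$\Psi(x,T,i)=\bigotimes_{(a,b)}\big(Q^+_{ab}+\mathbf 1\{a\ne i\}\,Q^-_{ab}\big),\qquad \Theta=\bar\theta^{\otimes E}.$$
Then $\|\Psi\|\le2^{(\nu+1)t(t-1)}\le4^E$ and $\|\Theta\|^2\le2^E$. An inner product of two vectors $\Psi$ factors over the pairs. Each factor is a sum of at most four products of $\nu$ inner products in $\mathbb R^{d+1}$, which gives the running time.

By construction,
$$\langle\Theta,\Psi(x,T,i)\rangle=\Delta\prod_{b\in T\setminus\{i\}}\sigma(v_{ib}),\qquad \Delta=\prod_{(a,b)}\big(q(v_{ab})+q(-v_{ab})\big)\ge2^{-EL/2}.$$
All these scores are nonnegative.

Let $z$ maximize $\langle\theta,\phi_i\rangle$ over $Y$. By (6), $v_{zb}\in[\gamma/2,3/2]$ for all $b\ne z$. So the score of $z$ is at least $\Delta(1-1/(4t))^{t-1}\ge3\Delta/4$.

For $j\notin Y$, we have $v_{jz}\in[-1,-\gamma/2]$. So the score of $j$ is at most $\Delta/(4t)\le\Delta/(4m)$. The required difference is at least $3\Delta/(4m)-\Delta/(4m)=\Delta/(2m)$. □

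No function $f$ of $\phi(x,i)$ alone achieves a comparable margin. Take three labels with scalar features $(k+1)\gamma$, $0$ and $k\gamma$, the first two being the candidates. A unit margin for the average candidate requires
$$f((k+1)\gamma)-f(0)\ \ge\ 2\big(f(k\gamma)-f(0)\big)+2 .$$
Applying this for $0\le k<\lfloor1/(2\gamma)\rfloor$ makes the range of $f$ exponential in $1/\gamma$.

### 5.3. Learning Algorithm

The learner keeps a vector $W$, initially zero. On input $x$, it applies Lemma 7 to the rule
$$c(T)\in\arg\max_{i\in T}\langle W,\Psi(x,T,i)\rangle$$
and predicts $\hat y$. After a mistake, it takes the certificate $T=T_Y$ and adds to $W$ the vector
$$U=\frac1{|Y|}\sum_{i\in Y}\Psi(x,T,i)-\Psi(x,T,c(T)).$$

**Theorem 9** *On every sequence that satisfies (6), the algorithm makes at most*
$$M=16m^2\,2^{E(L+5)}=2^{O(m^4\log m\,\log^2(2/\gamma))}$$
*mistakes. Each round takes time $N^{m+1}M\,\mathrm{poly}(m,d,\log(2/\gamma))$.*

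*Suppose in addition that the examples are i.i.d. and that the supervision is complete with coherence $\alpha$. Then the predictor from a uniformly chosen round among the first $n$ satisfies*
$$\mathbb E\,\mathbb P\big(\hat y(X)\ne z(X)\big)\le\frac{M}{\alpha n}.$$

**Proof** We follow the perceptron argument of Novikoff (1962). Since $c(T)$ maximizes the current score, each update has $\langle W,U\rangle\le0$. Also $\|U\|\le2\cdot4^E$. After $k$ mistakes, therefore, $\|W\|^2\le4k\,16^E$.

Since $c(T)\notin Y$, Lemma 8 applies to every update. So $\langle\Theta,W\rangle\ge k\,2^{-EL/2}/(2m)$. The Cauchy–Schwarz inequality gives
$$\frac{k^2\,2^{-EL}}{4m^2}\le2^E\cdot4k\,16^E,$$
which is $k\le M$.

The vector $W$ is stored as a combination of at most $(m+1)M$ vectors $\Psi$. Lemmas 7 and 8 then give the running time.

For i.i.d. data, the predictor of each round is independent of that round's example. The randomly chosen predictor thus satisfies $\mathbb E\,\mathbb P(\hat y(X)\notin Y)\le M/n$. Given $X$, every wrong label is absent from $Y$ with probability at least $\alpha$. This proves the last claim. □

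Ranking $\hat y(x)$ first gives an ordinary label scoring function. Its Full Ranking and Candidate Set Ranking risks obey the same bound. For fixed $m$, the total time is polynomial in $N$ and quasi-polynomial in $1/\gamma$. It remains quasi-polynomial when $m$ is polylogarithmic in $N/\gamma$.

Condition (6) includes learning an intersection of $m$ halfspaces with a margin. To see this, give label $0$ the score zero, score label $i$ by the violation of the $i$-th halfspace, and let $Y$ be $\{0\}$ or $\{1,\dots,m\}$. A polynomial dependence on $1/\gamma$ for $m=2$ would thus also improve the quasi-polynomial bound of Klivans and Servedio (2008) for two halfspaces.

## 6. Conclusion

Once a ranker reads the whole slate, the number of negatives decides whether the proxy task identifies the target at all. We found this threshold for three losses, and showed that among them only the square loss tolerates missing targets with slates of bounded size. The slate size that restores top-one transfer also suffices to linearize learning from bounded candidate sets.

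The results concern one target per input. The constants in Theorems 4(ii) and 5 are not matched. The algorithm requires condition (6), so it does not cover missing targets in general, and its dependence on $m$ makes it a complexity bound rather than a practical method.

## References

Ai, Q., Wang, X., Bruch, S., Golbandi, N., Bendersky, M., and Najork, M. Learning Groupwise Multivariate Scoring Functions Using Deep Neural Networks. In *Proc. of ICTIR*, 2019.

Beigel, R., Reingold, N., and Spielman, D. PP Is Closed under Intersection. *J. Comput. Syst. Sci.*, 1995.

Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. Bandit Multiclass Linear Classification: Efficient Algorithms for the Separable Case. In *Proc. of ICML*, 2019.

Bhattacharjee, R. and Manwani, N. Online Algorithms for Multiclass Classification Using Partial Labels. arXiv:1912.11367, 2019.

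Bordes, A., Usunier, N., and Weston, J. Label Ranking under Ambiguous Supervision for Learning Semantic Correspondences. In *Proc. of ICML*, 2010.

Cour, T., Sapp, B., and Taskar, B. Learning from Partial Labels. *J. Mach. Learn. Res.*, 2011.

Erdős, P. and Gallai, T. On the Minimal Number of Vertices Representing the Edges of a Graph. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1961.

Frongillo, R. and Waggoner, B. Surrogate Regret Bounds for Polyhedral Losses. In *Adv. in Neur. Inf. Proc. Syst.*, 2021.

Hanneke, S., Mansouri, F., Pour, A. F., Shaeiri, A., and Wang, K. PAC Learning with Multiple Correct Answers. arXiv:2611.05133, 2026.

Klivans, A. and Servedio, R. Learning Intersections of Halfspaces with a Margin. *J. Comput. Syst. Sci.*, 2008.

Liu, L.-P. and Dietterich, T. Learnability of the Superset Label Learning Problem. In *Proc. of ICML*, 2014.

Lovász, L. On the Ratio of Optimal Integral and Fractional Covers. *Discrete Math.*, 1975.

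Ma, Z. and Collins, M. Noise Contrastive Estimation and Negative Sampling for Conditional Models: Consistency and Statistical Efficiency. In *Proc. of EMNLP*, 2018.

Newman, D. J. Rational Approximation to $|x|$. *Michigan Math. J.*, 1964.

Novikoff, A. On Convergence Proofs on Perceptrons. In *Symp. on the Mathematical Theory of Automata*, 1962.

Pang, L., Xu, J., Ai, Q., Lan, Y., Cheng, X., and Wen, J. SetRank: Learning a Permutation-Invariant Ranking Model for Information Retrieval. In *Proc. of SIGIR*, 2020.

Raman, V., Subedi, U., and Tewari, A. Online Learning with Set-Valued Feedback. In *Proc. of COLT*, 2024.

Ramaswamy, H. and Agarwal, S. Convex Calibration Dimension for Multiclass Loss Matrices. *J. Mach. Learn. Res.*, 2016.

Tuza, Z. Critical Hypergraphs and Intersecting Set-Pair Systems. *J. Combin. Theory Ser. B*, 1985.
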